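# LINEAR-TIME SKETCHING MATCHES EVERY PROTOCOL FOR A SYMMETRIC PROBLEM, UP TO A CUBE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the coordinator model, several servers hold vectors of dimension $d$ and want to solve a problem about their sum. Recent work gives sketches with $O(d)$ local running time for norms, moments, heavy hitters and related problems. We show that low communication and linear local time are compatible for every problem invariant under permuting coordinates. Let the entries lie in a finite abelian group $A$. Suppose two servers can solve such a problem with $c$ bits or qubits, using unlimited time, interaction and entanglement. Then any number of classical servers can solve it with $K=c^3\,\mathrm{poly}(\log|A|,\log d)$ bits each, using an adaptive linear sketch that does not depend on the problem. For $K\le d^{1-\Omega(1)}$ each server runs in $O(d)$ time. For estimation and decision problems this holds with failure probability $1/d$. In particular, the log-approximate-rank conjecture holds for all symmetric partial functions of $x+y$, with exponent 3, up to factors polynomial in $\log|A|$ and $\log d$. We prove that this exponent is optimal, whereas over the Boolean alphabet the exponent is 2.

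## 1 INTRODUCTION

When data is spread over many machines, both the communication and the local computation matter. Linear sketches address the first cost: each server sends a few linear measurements of its vector, and a coordinator adds them up.

Anonymous (2027) addresses the second cost. That paper composes a sparse hashing step with a slower sketch to obtain small messages, failure probability $1/d$ and $O(d)$ running time together. It treats norm and moment estimation, heavy hitters, sampling, regression and low-rank approximation, each with its own argument.

These problems all ignore the order of the coordinates, or of the data points in a matrix. We ask whether that is enough. A general protocol may compute for exponential time, send nonlinear messages, or use entanglement. Can any of this help much on a symmetric problem, compared with servers that only perform $O(d)$ additions?

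We show that the gain is at most cubic, up to logarithmic factors. Our protocol reshapes the vector into a table and sketches each column. The coordinator finds many groups of columns with equal sums, discards most of them, and duplicates the rest. After $O(\log d)$ rounds few coordinates remain, and these are read exactly. The main step is to prove that detecting the duplication is as hard as the collision problem.

The theorem concerns the servers' time. The coordinator's computation is unrestricted, and we make no attempt to optimize the logarithmic factors.

## 2 PROBLEM FORMULATION AND PRELIMINARIES

Each server holds a vector in $A^d$, and $z$ denotes the sum of these vectors. All parties share randomness. An addition in $A$, an operation on $O(\log d)$-bit words, and drawing a random index each take unit time. Given an error parameter $\eta\in(0,1)$, we write
$$\ell=\lceil \log_2|A|+\log_2 d+1/\eta\rceil+\ell_0,$$
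where $\ell_0$ is a sufficiently large absolute integer constant.

**Symmetric problems.** A problem assigns a set of valid answers to each $z$ in some promise set. It is *symmetric* if permuting the coordinates of $z$ preserves the promise and the valid answers. Matrices with permutable rows are covered by taking a row to be one element of $A$.

**Approximate rank.** For a partial function $f:A^d\to\{0,1\}$, let $\widetilde{\mathrm{rk}}(f)$ be the least rank of a matrix with entries in $[0,1]$ that is within $1/3$ of $f(x+y)$ wherever this is defined. Let $R(f)$ and $Q^*(f)$ be the randomized and the entanglement-assisted quantum communication complexity of $f(x+y)$, with error $1/3$.

**Tests.** For $p:A^d\to\mathbb R$, write $p=\sum_\xi\hat p(\xi)\xi$, where $\xi$ ranges over characters.

**Definition 2.1.** *A $c$-test is a permutation-invariant function $p:A^d\to[0,1]$ with $\sum_\xi|\hat p(\xi)|\le2^c$.*

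Given a two-party protocol $\Pi$, let $\Pi^*(z)$ permute $z$ at random, split it into uniformly random shares $x+y$, and run $\Pi(x,y)$.

**Lemma 2.2.** *If $\Pi$ exchanges $c\ge1$ qubits, then $\Pr[\Pi^*(z)\in O]$ is an $O(c)$-test for every set $O$ of answers. If $f$ is symmetric and $\widetilde{\mathrm{rk}}(f)\le 2^c$, then some $c$-test is within $1/3$ of $f$ on its domain.*

*Proof.* Let $P$ be the matrix of probabilities that $\Pi(x,y)\in O$, or the approximating matrix. In the first case, Linial & Shraibman (2009) show that $P(x,y)=\langle a_x,b_y\rangle$ for vectors of norm $2^{O(c)}$, even with entanglement. So $P$ has trace norm at most $2^{O(c)}|A|^d$. In the second case its trace norm is at most $2^{c/2}|A|^d$.

The Fourier coefficients of $z\mapsto \mathrm E_xP(x,z-x)$ are $|A|^{-d}$ times the diagonal entries of $FPF^{T}$, where $F$ is the unitary Fourier matrix. Their absolute sum is therefore at most $|A|^{-d}$ times the trace norm. Averaging over permutations does not increase this sum. □

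**Integer inputs.** If $z\in\mathbb Z^d$ and $\|z\|_\infty\le L$, take $A=\mathbb Z_Q$ with $Q>2dL/\eta$. Represent one random share in $[0,Q)^d$ and the other in $(-Q,0]^d$. Their integer sum is $z$ except with probability $\eta$. So a protocol for integer shares of magnitude at most $Q$ suffices in what follows, with additional error $\eta$. For $L=\mathrm{poly}(d)$ and constant $\eta$, we have $\ell=O(\log d)$.

We use the collision lower bound in its polynomial form. A polynomial in $g\in[N]^N$ means a real polynomial in the indicators $\mathbf 1[g(a)=b]$.

**Fact 2.3** (Aaronson & Shi, 2004; Ambainis, 2005; Kutin, 2005). *Let $N$ be even. Suppose a polynomial takes values in $[0,1]$ on $[N]^N$, is at most $1/3$ on one-to-one maps, and is at least $2/3$ on two-to-one maps. Then its degree is $\Omega(N^{1/3})$.*

### 2.1 Additional Related Work

The closest results concern Boolean alphabets. Shi & Zhang (2008) related quantum and classical communication for total symmetric XOR functions. Chattopadhyay & Mande (2017) and Ada et al. (2017) proved the log-approximate-rank conjecture for them. Following Ghazi et al. (2016), Guan et al. (2024) treated all permutation-invariant partial functions of two bit strings. They bounded randomized communication by the square of quantum communication, and by the square of log approximate rank, up to logarithmic factors. Huang & Ye (2026) study when permutation-invariant functions do admit a quantum advantage.

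Over bits, a symmetric function depends on a few counts. Over words it can depend on $d$ of them, and a useful bound must be polylogarithmic in the alphabet size. For such alphabets, problem-independent sketches have been developed for large classes of sums $\sum_i g(z_i)$ (Braverman et al., 2016; Wang, 2025). Our theorem assumes no functional form.

In query complexity, symmetry rules out exponential quantum speedups (Aaronson & Ambainis, 2014). Chailloux (2019) obtained a cubic bound by replacing the input with copies of a few entries, and we borrow this idea. It does not transfer directly, because a single message can depend on all entries and can detect, for example, any change in their sum.

We take reshaping and two-stage sketching from Anonymous (2027). Repeatedly removing spanning sets follows the sparse certificates of Nagamochi & Ibaraki (1992). Lemma A.2 is a variant of the sunflower argument of Erdős & Sárközy (1992). Our lower bound uses the second-moment method for spiked tensors (Montanari et al., 2015), and is inspired by Forrelation-type separations (Bansal & Sinha, 2021).

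## 3 OUR RESULTS

We state the main theorem, derive its consequences, and then discuss optimality. The longer proofs are in the appendix.

### 3.1 One Protocol for All Symmetric Problems

The coordinator will construct a substitute input $z'$ that no test can tell from $z$. Plain sampling fails for two reasons. It misses rare but influential entries, and it changes linear statistics that a protocol can compute exactly.

We handle the first difficulty by setting aside *guards*: small sets of columns whose sketches span those of the remaining columns. We handle the second by exchanging only groups of columns with exactly equal sums. Equal sums remove the first-order effect of an exchange on each Fourier character. Any character with a large second-order effect is damped when the guards are permuted. As a result, every $c$-test is close to a polynomial of degree $c\,\ell^{O(1)}$ in the choice of groups, and Fact 2.3 applies.

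**Theorem 3.1.** *For every $A$, $d$, $c\ge1$ and $\eta$, there are $K=c^3\ell^{O(1)}$ and an $O(\log d)$-round protocol with the following properties.*

1. *Each server sends at most $K$ integer linear combinations of its entries and receives $O(K)$ bits.*
2. *The coordinator obtains $z'\in A^d$, made of copies of at most $K$ entries of $z$. For every $z$ and every $c$-test $p$,*
$$|\mathrm E\,p(z')-p(z)|\le\eta .$$
3. *If $K\le d^{1-\gamma}$ for a constant $\gamma>0$, each server runs in $O_\gamma(d)$ time.*

*The time bound also covers $O(\log d)$ runs that share their first messages and are otherwise independent. Except with probability $d^{-5}$ over the shared part, property 2 holds conditionally on that part.*

### 3.2 Applications

**Simulating arbitrary protocols.** The coordinator can run the original protocol on the substitute input by itself.

**Corollary 3.2.** *Suppose a symmetric problem has a two-party protocol with $c$ qubits and error $\delta$. Then any number of classical servers can solve it with error $\delta+\eta$ and $K=c^3\ell^{O(1)}$ bits per server. If $K\le d^{1-\gamma}$, each server takes $O_\gamma(d)$ time. If $\delta\le1/3$ and the valid answers always form a real interval, the error can be made $1/d$ within the same bounds, with $\ell=O(\log(d|A|))$.*

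*Proof.* The coordinator samples from the output distribution of $\Pi^*(z')$. By Lemma 2.2 and Theorem 3.1, the result is within total variation distance $\eta$ of $\Pi^*(z)$. For the last claim, take $\eta=1/12$ and return the median of $O(\log d)$ runs that share their first messages. □

**Heavy hitters and sampling.** Answers may also name up to $j$ positions, provided that permuting the input permutes the answers. The first server appends the tag $i\in\mathbb Z_d$ to entry $i$, and the others append $0$. We modify $\Pi$ to finish by revealing and outputting the tags at its chosen positions. This adds $O(j\log d)$ to $c$, and $\Pi^*$ now reports original positions. Since the whole output distribution is preserved up to $\eta$, this covers samplers too.

**Approximate rank.** The log-approximate-rank conjecture is false in general, even for XOR functions (Chattopadhyay et al., 2020). Symmetry restores it.

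**Corollary 3.3.** *Every symmetric partial function $f:A^d\to\{0,1\}$ satisfies*
$$R(f)\le \big(1+\min\{Q^*(f),\ \log_2\widetilde{\mathrm{rk}}(f)\}\big)^3\cdot\mathrm{poly}(\log|A|,\log d).$$

*Proof.* Take the test $p$ from Lemma 2.2 and output 1 with probability $p(z')$. Use $\eta=1/12$ and take a majority over a constant number of runs. □

For $A=\mathbb F_2^b$ the protocol is a randomized parity decision tree, so the same bound holds for the depth of such trees.

### 3.3 Optimality

**The size of the substitute.** The cube in Theorem 3.1 is necessary, even for tests arising from quantum protocols.

**Corollary 3.4.** *Let $d\le|A|\le\mathrm{poly}(d)$. Deciding whether $x+y$ has $d$ distinct entries or at most $d/2$ distinct entries has quantum communication complexity $\widetilde\Theta(d^{1/3})$.*

*Proof.* Apply Theorem 3.1 with $\eta=1/12$ to a vector with distinct entries. If $K\le d/2$, then $z'$ always has the opposite answer, a contradiction.

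For the upper bound, keep each position with probability $d^{-1/2}$. In the second case the sample contains a collision with constant probability (see Appendix C). The algorithm of Ambainis (2007) finds one with $O(d^{1/3})$ queries, each costing $O(\log d)$ qubits (Buhrman et al., 1998). □

Göös & Jain (2022) proved a weaker polynomial lower bound for a collision problem with a more restrictive split of the input.

**The exponent.** No other protocol can improve the dependence on approximate rank.

**Theorem 3.5.** *For every $\varepsilon>0$ and every sufficiently large power of two $d$, there is a symmetric partial function $f$ on $A^d$, with $A=\mathbb F_2^{O(\log^2d)}$, such that*
$$\log\widetilde{\mathrm{rk}}(f)=\widetilde O(d^{1/3})\qquad\text{and}\qquad R(f)=\Omega(d^{1-\varepsilon}).$$

We leave open the best exponent in terms of $Q^*(f)$. It lies between 2, by set disjointness, and 3.

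**The hypotheses.** Polynomial dependence on $\log|A|$ is needed, since $d=1$ includes every XOR function. Dependence on the *sum* is also needed. If both parties can tag their entries with positions, every communication problem becomes permutation-invariant.

Finally, some interaction is needed. Let $x\in\{0,1\}^d$ and $y=2d\,e_j$, and ask for the parity of the largest entry of $x+y$. Under any sharing of this sum, one can locate that entry and then read it with polylogarithmic communication. A one-round protocol would solve Index, which requires $\Omega(d)$ bits.

## A THE PROTOCOL

For a character $\chi$ of $A$, let $|v|_\chi=|\arg\chi(v)|\in[0,\pi]$. For a vector $u$ over $A$, let $\|u\|_\chi^2=\sum_i|u_i|_\chi^2$. Both $|\cdot|_\chi$ and $\|\cdot\|_\chi$ are even and satisfy the triangle inequality.

### A.1 Two Combinatorial Lemmas

A *basis* of a finite sequence in an abelian group is a maximal subsequence whose subset sums are all distinct.

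**Lemma A.1.** *In a finite abelian group $\Gamma$, a basis has at most $\log_2|\Gamma|$ terms. Every term of the sequence is a $\{0,\pm1\}$-combination of the basis.*

*Proof.* The first claim follows by counting subset sums. Adding any further term creates two equal subset sums, exactly one of which uses the new term. Solve for that term. □

**Lemma A.2.** *Any sequence of $n>2\ell^2N$ elements of $A$ contains $N$ disjoint nonempty subsequences with the same sum and the same length, which is at most $\ell$.*

*Proof.* Let $a_j$ be the largest number of $j$-subsets of positions with a common sum, so $a_0=1$. In such a collection, each position lies in at most $a_{j-1}$ sets. If the lemma fails, then for $j\le \ell$ a maximal disjoint subcollection covers at most $jN$ positions, and these meet every set. Hence $a_j\le jNa_{j-1}$, and
$$\Big(\frac n{2\ell}\Big)^\ell\le\frac1{|A|}\binom n\ell\le a_\ell\le(\ell N)^\ell .$$
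This contradicts the bound on $n$. □

### A.2 The Column Sketch

We need a fast sketch that detects a difference between two columns under every character at once. Put $t=\ell^2$.

**Lemma A.3.** *Let $m$ be a multiple of $t$, and let $k\ge1$ be an integer. There is a random $t\times m$ matrix $S$, with entries in $\{0,\dots,k+1\}$, that can be applied in $O(km)$ time and has the following property. For each $u\in A^m$, except with probability $(\ell^{30}/m)^k+2^{-\Omega(\ell^2)}$,*
$$\|Su\|_\chi\ge\ell^{-4}\min\{1,\|u\|_\chi\}\quad\text{for all }\chi .$$

*Proof.* The first stage takes $k$ independent random partitions of $[m]$ into groups of size $t$ and records all group sums. It also records $m/t$ entries sampled without replacement. Call the result $v$. The second stage multiplies $v$ by a uniformly random $0/1$ matrix with $t$ rows. The bounds on the entries and the time are immediate.

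*First stage.* Repeatedly remove a basis from the entries of $u$. After $j$ steps, each remaining entry is a combination of each of $j$ disjoint bases. By Cauchy–Schwarz it satisfies $|u_i|_\chi^2\le\ell\|u\|_\chi^2/j$ for all $\chi$.

Let $H$ and $H'$ be the positions removed in the first $\ell^5$ and $\ell^{13}$ steps. Then $|H|\le\ell^6$ and $|H'|\le\ell^{14}$. Except with probability $(\ell^{30}/m)^k$, some partition puts all of $H'$ in different groups.

Fix $\chi$, and suppose first that $H$ carries at least half of $\|u\|_\chi^2$. Then some $i\in H$ has $|u_i|_\chi\ge\ell^{-3}\|u\|_\chi/\sqrt2$. In a partition separating $H'$, the rest of its group contributes at most $t\ell^{-6}\|u\|_\chi$.

Otherwise, the sampled entries outside $H$ have expected squared norm at least $\ell^{-2}\|u\|_\chi^2/2$, and each contributes at most $\ell^{-4}\|u\|_\chi^2$. By Chernoff's bound they achieve half their expectation, except with probability $2^{-\Omega(\ell^2)}$. In both cases $\|v\|_\chi\ge\ell^{-3}\|u\|_\chi/2$.

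*Second stage.* Let $\lambda=\min\{\|v\|_\chi,1/10\}$. We claim that a random subset sum $s$ of $v$ has $|s|_\chi\ge\lambda/6$ with probability at least $1/26$. If some $|v_i|_\chi\ge\lambda/2$, this follows by toggling entry $i$.

Otherwise, choose a set of entries whose squared norm lies in $[\lambda^2/2,\lambda^2]$, and resample their coefficients. The phase of $\chi(s)$ changes by $Z=\sum_i\epsilon_i\arg\chi(v_i)$, where the $\epsilon_i$ are independent differences of two random bits. Here
$$\lambda^2/4\le \mathrm EZ^2\le1/200,\qquad \mathrm EZ^4\le3(\mathrm EZ^2)^2 .$$
The Paley–Zygmund and Markov inequalities give $\lambda/3\le|Z|\le\pi$ with probability at least $1/13$. On that event one of the two identically distributed sums has size at least $\lambda/6$, which proves the claim.

Some row therefore succeeds except with probability $2^{-\Omega(\ell^2)}$. A union bound over the at most $2^\ell$ characters finishes the proof. □

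### A.3 Description of the Protocol

Let $M$ be the least power of two that is at least $4\ell^2$. Let $N$ be the least power of two that is at least $Mc^3\ell^{162}$. Set
$$B=2\ell^3NM,\qquad K_0=2\ell^{30}B,\qquad K=2\ell^2K_0 .$$

Initially every coordinate is *open* and has weight 1. At the start of each round, the open coordinates are divided into classes by weight. A class with fewer than $2K_0$ members is read exactly and closed. A class with $n\ge2K_0$ members is processed as follows.

1. **Reshape and sketch.** Let $m=t\lfloor n/(tB)\rfloor$. Fill an $m\times B$ table with a uniformly random ordered selection of the class. Draw $S$ from Lemma A.3 with $k=\lceil8\log d/\log(n/K_0)\rceil\le9\ell$. For every column $y$, the servers send their shares of $Sy$ and of the sum of its entries.

2. **Set aside guards.** The coordinator repeats the following $N$ times. It removes any two remaining columns $o,o'$. It then takes a basis of the sequence $S(y-o)\in A^t$, over the columns $y$ still remaining, and removes the corresponding columns. These at most $\ell^3+2$ columns form a *guard* with *anchor* $o$. Columns in no guard are *active*.

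3. **Form families.** While more than $2\ell^2N$ active columns are unused, the coordinator applies Lemma A.2 to their sums. Each application gives a *family* of $N$ disjoint *bundles*. All bundles in a family have the same sum and the same number of columns, at most $\ell$.

4. **Thin.** In each family, the coordinator keeps $N/M$ uniformly random bundles, multiplies the weights of their coordinates by $M$, and discards the other bundles. It announces the outcome for each column.

The total weight is always $d$. When no coordinate is open, $z'$ is formed by repeating each closed entry according to its weight.

## B ANALYSIS

### B.1 Regular Tables

Choose $\theta_\chi(a,b)\in[-\pi,\pi]$ with $e^{\mathrm i\theta_\chi(a,b)}=\chi(a-b)$ and $\theta_\chi(a,b)=-\theta_\chi(b,a)$. A table, together with its matrix $S$, is *regular* if the following hold for all $\chi$ and all columns $y,y',v,v'$ with distinct indices:

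$$\Big|\sum_i\theta_\chi(y_i,y'_i)\Big|\le\ell\|y-y'\|_\chi,\tag{1}$$

$$\ell^{-4}\min\{1,\|y-y'\|_\chi\}\le\|S(y-y')\|_\chi\le\ell^4\|y-y'\|_\chi,\tag{2}$$

$$\|y-y'\|_\chi\le\|v-v'\|_\chi+\pi\ell.\tag{3}$$

**Lemma B.1.** *Step 1 produces a regular table with probability at least $1-d^{-5}$.*

*Proof.* Since $\ell^{30}/m\le K_0/n$, Lemma A.3 gives the lower bound in (2) except with probability $d^{-8}+2^{-\Omega(\ell^2)}$ per pair.

For the other claims, recall that a sum with independent random signs exceeds $\ell$ times the Euclidean norm of its coefficients with probability at most $2e^{-\ell^2/2}$. Swapping $y_i$ with $y_i'$, independently for each $i$, preserves the distribution of the table. It gives the numbers $\theta_\chi(y_i,y_i')$ independent random signs, which proves (1). Weighting these numbers by a row of $S$ bounds each of the $\ell^2$ entries of $S(y-y')$ by $\ell(k+1)\|y-y'\|_\chi$. This proves the upper bound in (2).

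For (3), swap the pair $(y_i,y_i')$ with $(v_i,v_i')$, independently for each $i$. With $X=\|y-y'\|_\chi^2$ and $X'=\|v-v'\|_\chi^2$, we obtain $X-X'\le\pi\ell\sqrt{X+X'}$. This implies (3).

Finally take a union bound, using $B\le d\le2^\ell$ and $|A|\le2^\ell$. □

For Lemmas B.2–B.5, fix a regular table and put
$$\psi(\chi)=\max\{\|y-y'\|_\chi^2:\ y,y'\text{ active}\}.$$

**Lemma B.2.** *Every guard $E$, with anchor $o$, satisfies $\psi(\chi)\le\ell^{26}\sum_{e\in E}\|e-o\|_\chi^2$ for all $\chi$.*

*Proof.* Let $\rho=\max_{e\in E}\|e-o\|_\chi$. By Lemma A.1 and (2), every active $y$ has $\|S(y-o)\|_\chi\le\ell^7\rho$. Applying (2) again, active columns satisfy
$$\min\{1,\|y-y'\|_\chi\}\le2\ell^{11}\rho .$$
If $\|y-y'\|_\chi\le1$, we are done. Otherwise $\rho\ge\ell^{-11}/2$. Then (3), applied with $o$ and $o'$, gives $\|y-y'\|_\chi\le\rho+\pi\ell\le\ell^{13}\rho$. □

### B.2 One Bundle and One Guard

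The next lemma is the core of the proof. It says that a character can respond to the choice of bundle only in proportion to how much it is damped.

Fix a family and a guard $E$. For $b\in[N]$, let $x^b\in A^s$ list the entries of bundle $b$ and then those of $E$, column by column. Given characters $\chi_1,\dots,\chi_s$ and a uniformly random permutation $\sigma$ of $[s]$, define
$$\Phi(b)=\mathrm E_\sigma\prod_{i=1}^s\chi_{\sigma(i)}(x^b_i).$$

**Lemma B.3.** *Let $b^*$ maximize $|\Phi|$, and let $\delta=1-|\Phi(b^*)|$. Then $|\Phi(b)-\Phi(b^*)|\le\ell^{41}\delta$ for every $b$.*

*Proof.* Put $U=s^{-2}\sum_{j,j'}\psi(\chi_j\bar\chi_{j'})$. We compare both quantities with $U$.

*Damping.* By Lemma B.2, some $e\in E$ has
$$s^{-2}\sum_{j,j'}\|e-o\|^2_{\chi_j\bar\chi_{j'}}\ge\ell^{-30}U,$$
and we may take $e$ to be a column other than $o$. Let $j_i$ and $j_i'$ be the indices that $\sigma$ assigns to $e_i$ and $o_i$. Set
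$$Y=\sum_{i=1}^m|e_i-o_i|^2_{\chi_{j_i}\bar\chi_{j'_i}},\qquad \mu=\mathrm EY\ge\ell^{-30}U .$$

Average over independently exchanging $j_i$ with $j_i'$ for each $i$. Since $|1+e^{\mathrm i\theta}|/2\le e^{-\theta^2/8}$ for $|\theta|\le\pi$, this gives $|\Phi(b^*)|\le \mathrm Ee^{-Y/8}$.

As $s\ge4$, the joint law of two different pairs $(j_i,j'_i)$ is at most 6 times the product of their laws. Hence $\mathrm EY^2\le\pi^2\mu+6\mu^2$. If $\mu>0$, Cauchy–Schwarz gives
$$\delta\ge \mathrm E\frac Y{8+Y}\ge\frac{\mu^2}{8\mu+\mathrm EY^2}\ge\frac{\mu}{18+6\mu}.$$
So in all cases
$$\delta\ge\ell^{-31}\min\{1,U\}.\tag{4}$$
This proves the lemma when $U\ge1$. Assume from now on that $U\le1$.

*Response.* Choose $j_0$ such that the characters $\omega_j=\chi_j\bar\chi_{j_0}$ satisfy $s^{-1}\sum_j\psi(\omega_j)\le U$. All the vectors $x^b$ have the same sum of entries. Replacing each $\chi_j$ by $\omega_j$ therefore multiplies all values of $\Phi$ by one complex number of modulus 1. We make this replacement.

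Let $\alpha_{ij}=\theta_{\omega_j}(x^b_i,x^{b^*}_i)$. The two vectors differ in at most $\ell$ active columns, so
$$\sum_i\alpha_{ij}^2\le\ell\,\psi(\omega_j),\qquad\Big|\sum_i\alpha_{ij}\Big|\le\ell^2\sqrt{\psi(\omega_j)},$$
where the second bound uses (1). Because the bundles have equal sums, $\sum_i\alpha_{ij}$ is a multiple of $2\pi$. Its absolute value is thus at most its square, so
$$\Big|\sum_i\alpha_{ij}\Big|\le\ell^4\psi(\omega_j).$$

It follows that $Z=\sum_i\alpha_{i\sigma(i)}$ has $|\mathrm EZ|\le\ell^4U$. The variance formula of Hoeffding (1951) gives
$$\operatorname{Var}Z\le\frac1{s-1}\sum_{i,j}\alpha_{ij}^2\le2\ell U .$$
Hence $\mathrm EZ^2\le\ell^9U$.

Let $W=\prod_i\omega_{\sigma(i)}(x_i^{b^*})$. Then $\mathrm E|W-\mathrm EW|^2=1-(1-\delta)^2\le2\delta$, and
$$\Phi(b)-\Phi(b^*)=\mathrm E\big[(W-\mathrm EW)(e^{\mathrm iZ}-1)\big]+\mathrm EW\cdot \mathrm E\big[e^{\mathrm iZ}-1\big].$$
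The absolute value of this expression is at most
$$\sqrt{2\delta\,\mathrm EZ^2}+|\mathrm EZ|+\tfrac12\mathrm EZ^2\le\delta+2\ell^9U .$$
By (4), this is at most $\ell^{41}\delta$. □

### B.3 Reduction to the Collision Problem

Let $u\in A^n$ list the entries of the class, and fix a family. For $g\in[N]^N$, let $u^g$ be obtained by writing bundle $g(a)$ in the positions of bundle $a$, for every $a$. Entries outside this family and the guards may be changed to arbitrary fixed values.

**Lemma B.4.** *For every $c$-test $p$ on $A^n$, there is a polynomial of degree at most $D=c\ell^{43}$ that is within $e^{-\ell}$ of $p(u^g)$ for every $g\in[N]^N$.*

*Proof.* Let cell $a$ consist of the positions of bundle $a$ and guard $a$. Permuting each cell independently leaves $p$ unchanged. Hence
$$p(u^g)=\sum_\xi\hat p(\xi)\,\zeta_\xi\prod_{a=1}^N\Phi_{\xi,a}(g(a)),$$
where $|\zeta_\xi|=1$ and each $\Phi_{\xi,a}$ has the form in Lemma B.3. Fix $\xi$, and let $b_a^*$ and $\delta_a$ be given by that lemma. Put $\Lambda=c+\ell$.

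If $\sum_a\delta_a\ge\Lambda$, the product has absolute value at most $e^{-\Lambda}$ for every $g$. We replace it by zero.

Otherwise, write each factor as the constant $\Phi_{\xi,a}(b_a^*)$ plus a function of $g(a)$ bounded by $\ell^{41}\delta_a$, and expand. The constants have absolute value at most 1, so the terms of degree $j$ contribute at most $(\ell^{41}\Lambda)^j/j!$. This is at most $e^{-j}$ when $j>D$. Truncating at degree $D$ therefore costs at most $e^{-\Lambda}$.

The total error is at most $2^ce^{-\Lambda}\le e^{-\ell}$. Take real parts. □

**Lemma B.5.** *Thinning one family changes the expected value of any $c$-test by at most $\ell^{-10}$.*

*Proof.* Consider a polynomial of degree at most $D$ on $[N']^{N'}$ with values in $[-1,2]$. Suppose its averages over one-to-one and two-to-one maps differ by $\epsilon>0$. Averaging over permutations of the domain and range makes it constant on each of these two sets. By Jackson's theorem, composing with a univariate polynomial of degree $O(1/\epsilon)$ then meets the hypotheses of Fact 2.3. Thus $\epsilon=O(D/N'^{1/3})$.

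Now view thinning as $\log_2M$ successive halvings. Suppose $N'$ bundles survive, each with $N/N'$ copies. Divide the bundle positions into $N'$ groups of equal size. Restrict the polynomial of Lemma B.4 to maps that are constant on each group and take values among the survivors. This gives a polynomial on $[N']^{N'}$.

One-to-one maps reproduce the current vector up to order. A uniformly random two-to-one map keeps a uniformly random half of the survivors and doubles them. So this halving changes the expectation by at most $O(D/N'^{1/3})+2e^{-\ell}$. The sum over all halvings is $O(D(M/N)^{1/3}+e^{-\ell}\log M)\le\ell^{-10}$. □

### B.4 Proof of Theorem 3.1

If $d<2K_0$, the servers send their whole vectors and there is nothing to prove. Assume $d\ge2K_0$.

**Communication.** In a class of size $n$, fewer than $tB\le n/M$ coordinates lie outside the table. At most $2\ell^3N=B/M$ columns lie outside the families. At most $n/M$ coordinates survive within the families. So the number of open coordinates falls by a factor of at least $M/3\ge\ell^2$ in every round.

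There are therefore $O(\log d)$ rounds, and at most $\ell$. All weights are powers of $M$, so each round has at most $\ell$ classes. Each class costs at most $2K_0$ linear combinations per server and $O(B)$ bits of instructions. This proves property 1, and shows that at most $K$ coordinates are closed.

**Accuracy.** At any moment, the weights define a vector in $A^d$ by repetition. Consider the classes one at a time, with all other entries fixed. For a class of weight $w$, evaluating $p$ with each member repeated $w$ times gives a function on $A^n$. This function is again a $c$-test, because composition with an affine map sends each character to a unit multiple of a character.

If the table is regular, we may apply Lemma B.5 to its families in turn, since thinning never changes a guard. A class has at most $B/N\le16\ell^5$ families. Together with Lemma B.1, this gives
$$|\mathrm E\,p(z')-p(z)|\le\ell^2\big(16\ell^{-5}+d^{-5}\big)\le1/\ell\le\eta .$$
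The same bound holds conditionally on any regular outcome of the first execution of Step 1. That execution is the part shared between runs, and it is regular with probability at least $1-d^{-5}$.

**Time.** The first execution of Step 1 takes $O(kd)$ time, and $k=O(1/\gamma)$ when $K\le d^{1-\gamma}$. The instructions for the first round are read in $O(B)$ time, and discarded columns need not be visited. All later rounds together involve $O(d/\ell^2)$ coordinates, each costing $O(k)=O(\ell)$ time. Each run therefore takes $O(d/\ell)$ time beyond the shared part. So $O(\log d)$ runs take $O_\gamma(d)$ time in total. □

## C THE EXPONENT IS THREE

We construct a constant-degree polynomial whose sign is hard to determine by sampling. It is bounded unless the input has many collisions, and a factor of degree $\widetilde O(d^{1/3})$ suppresses those inputs.

**Theorem 3.5 (restated).** *For every $\varepsilon>0$ and every sufficiently large power of two $d$, some symmetric partial function $f$ on $A^d$, with $A=\mathbb F_2^{O(\log^2d)}$, has $\log\widetilde{\mathrm{rk}}(f)=\widetilde O(d^{1/3})$ and $R(f)=\Omega(d^{1-\varepsilon})$.*

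*Proof.* Assume $\varepsilon<1$. Fix an integer $q\ge3$ with $q>1/\varepsilon$, and let $\beta=2^{-q}$. Constants below may depend on $q$.

*A query problem.* The input is a list of $d$ pairs, each consisting of a tag in $[d]$ and a sign. Let $n_j$ be the number of entries with tag $j$, and let $Y_j$ be the sum of their signs. For a tensor $H$ of order $q$, put
$$h(Y)=d^{-(q+1)/2}\langle H,Y^{\otimes q}\rangle .$$
The symmetric partial function $F$ asks for the sign of $h(Y)$, under the promise that the tags are distinct and $|h(Y)|\ge\beta/2$.

*Choosing the tensor.* Draw a uniform sign $b$, a uniform $Y\in\{\pm1\}^d$, and a tensor $G$ with independent standard Gaussian entries. Set
$$H=G+b\beta d^{(1-q)/2}Y^{\otimes q}.$$
Then $h(Y)-b\beta$ is a centered Gaussian of variance $1/d$. The spectral norm of $G$ is $O(\sqrt d)$ with probability $1-o(1)$ (Tomioka & Suzuki, 2014). On that event, for a constant $C$,
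$$|h(v)|\le C\big(\|v\|_2^2/d\big)^{q/2}\quad\text{for all }v\in\mathbb R^d.\tag{5}$$

Fix a set $I$ of $r=\lfloor d^{1-\varepsilon}\rfloor$ tags. Given $b$, compare the law of $(H,Y_I)$ with that of a standard Gaussian tensor and independent uniform signs. The second moment of the likelihood ratio is
$$\mathrm E\exp\big(\beta^2d^{1-q}\langle Y,Y'\rangle^q\big),$$
where $Y$ and $Y'$ are uniform, agree on $I$, and are otherwise independent.

Write $\langle Y,Y'\rangle=r+V$, where $V$ is a sum of $d-r$ independent signs. The exponent is at most
$$\tfrac1{16}\big(d^{1-q\varepsilon}+|V|^3/d^2\big).$$
This tends to zero in probability. Since $|V|^3/d^2\le V^2/d$ and $\mathrm Ee^{V^2/(4d)}\le\sqrt2$, its exponential is uniformly integrable. The second moment is therefore $1+o(1)$.

Consequently, for uniformly random $I$, the sign $b$ can be guessed from $(H,I,Y_I)$ with probability at most $1/2+o(1)$. The optimal guessing probability given $H$ is always at least $1/2$. By Markov's inequality, we can fix an $H$ satisfying (5) for which, conditionally on $H$, this probability is $1/2+o(1)$ and $b\,h(Y)\ge\beta/2$ with probability $1-o(1)$.

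Present the pairs $(j,Y_j)$ in uniformly random order. An algorithm that reads $r$ entries, even adaptively, sees a uniformly random set of tags and their signs. So $F$ has randomized query complexity greater than $r$.

*A bounded polynomial.* Keep each position with probability $d^{-1/2}$, giving up if more than $2\sqrt d$ are kept. Tag $j$ appears at least twice in the sample with probability $\Omega(\min\{1,n_j(n_j-1)/d\})$, independently across tags. If $\sum_jn_j^2\ge2d$, the sample therefore contains a repeated tag with constant probability.

The algorithm of Ambainis (2007) finds a repeated value among $s$ items with $O(s^{2/3})$ quantum queries and constant success probability. Run it on $O(q\log d)$ independent samples, verifying any repetition it reports. Let $W$ be the probability that none is found. The acceptance probability of a $T$-query algorithm has degree at most $2T$ (Beals et al., 2001), so $W$ has degree $O(d^{1/3}\log d)$. It takes values in $[0,1]$, equals 1 when the tags are distinct, and is at most $d^{-q}$ when $\sum_jn_j^2\ge2d$.

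Since $\|Y\|_2^2\le\sum_jn_j^2\le d^2$, inequality (5) shows that $W\cdot h(Y)$ is bounded by a constant on all inputs. It equals $h(Y)$ under the promise. Composing with a univariate polynomial of constant degree gives a polynomial $P$ of degree $D'=O(d^{1/3}\log d)$ that takes values in $[0,1]$ and approximates $F$ within $1/3$.

*Passing to communication.* Encode each entry by $\log_2d+1$ bits. Represent each bit as the inner product of two strings of length $\Theta(\log d)$. An entry is then decoded from an element of $A=\mathbb F_2^{O(\log^2d)}$. Let $f$ apply $F$ to the decoded list.

After this substitution, every monomial of $P$ depends on at most $D'$ coordinates of $A^d$. So $P$ has at most $(d|A|)^{D'}$ nonzero Fourier coefficients. This bounds the rank of $P(x+y)$, and gives $\log\widetilde{\mathrm{rk}}(f)=\widetilde O(d^{1/3})$.

Finally, give one party the first string of every inner product and the other party the second, each padded with zeros. Computing $f(x+y)$ then computes $F$ composed with inner product. Chattopadhyay et al. (2021) show that composing a partial Boolean function on $n$ bits with inner product on $C'\log n$ bits, for a large constant $C'$, gives randomized communication complexity at least a constant times its randomized query complexity. Hence $R(f)=\Omega(d^{1-\varepsilon})$. □
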